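# Sharp Localization of the Maximum Likelihood Rumor Source on Extended Stars, with an Extension to Leafless Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the position of the maximum likelihood (ML) rumor source under the SI model with identically distributed exponential waiting times. On an extended star with $m\ge3$ arms, its distance from the closed-form *types center* was known to be at most logarithmic in the infection size. We prove that, for every infection containing the hub, the signed distance lies between $-\frac{m-2}{2(m-1)}$ and $\frac{m-2}{m-1}$, and that both values occur. In particular, the types center is exact whenever it falls on a node. We then define a types center on each thread (maximal unbranched path) of an infection in a leafless tree that contains a branching node. We bound its distance from the most likely node of that thread, with no dependence on the degrees. When all threads grow in fixed positive proportions, this localizes the ML source to a bounded distance. In the same regime, the earlier relative-leaf counting heuristic can miss it by a linear distance.

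**Index Terms**—Rumor source identification, maximum likelihood, method of types, log-concavity, trees

## 1 Introduction

A snapshot of a spreading rumor shows who has heard it, but not in what order. The likelihood of a candidate source is therefore a sum over many infection histories, and it is useful to have a description of its maximizer that avoids this sum.

On regular trees, the rumor center of Shah and Zaman [1] is such a description. The Jordan center arises in several models when the sum is replaced by a single most likely history [2], [3]. Exact results for some other special networks are surveyed in [4]. In [5], the observation time is assumed known, and likelihoods are expressed through integrals of Erlang densities.

The closest work concerns extended stars. Spencer and Srikant [6] used the method of types to derive a closed-form approximation to the ML source. Kesavareddigari, Spencer, Eryilmaz and Srikant [7] named it the types center and bounded its error. For arm lengths $nk_1\ge\dots\ge nk_m$ and sufficiently large $n$, their Theorem 1 gives the bound
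$$m^4\mu_{-1}\ln(nK+1),$$
where $K=\sum_i k_i$ and $\mu_{-1}$ is the mean of $k_2,\dots,k_m$. They observed zero error in their numerical examples and proposed a heuristic, relative-leaf counting, for general trees. The estimator was later adapted to hypertrees [8]. We know of no published improvement of the logarithmic bound.

We replace that bound by the best possible constants, both smaller than one in absolute value, with no assumption on size or proportions. We also extend the localization theorem to leafless trees with any positive number of infected branching nodes. The extension rests on the following fact: the mean infection history solves the large deviation equations exactly, once each thread length is changed by at most one. As in [7], "error" means distance from the ML estimate, not from the true source.

Our star theorem resembles Darroch's rule [9] that the mode of a sum of independent Bernoulli variables is within one of its mean. The tree theorem uses Prékopa's theorem [10], a moment inequality of Borell's type [11], and the familiar series and parallel calculus of electrical networks.

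Sections 2.1 and 2.2 give the model and the likelihood, and Section 2.3 proves the sharp bound for stars. Sections 3.1 and 3.2 define and analyze the types center of a thread. Section 3.3 selects among the threads. Section 3.4 examines relative-leaf counting and the tightness of our bound.

## 2 Source Localization in Extended Star Networks

### 2.1 Model

The network is a locally finite tree without leaves. One node is infected at time zero. An infected node passes the rumor across each incident edge after an independent exponential time of mean one, and never recovers.

We observe a finite connected infected set $S$. The likelihood $P(v)$ is the probability that the process started at $v$ has infected set $S$ at some time. An *ML source* is any maximizer of $P$.

Let $B$ be the number of edges leaving $S$. Once reached, the state $S$ lasts for a mean time $1/B$, so
$$P(v)=B\int_0^\infty \Pr\nolimits_v\{\text{the infected set at time }t\text{ is }S\}\,dt. \tag{1}$$

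For $\nu>0$, let $g_\nu(t)=t^{\nu-1}e^{-t}/\Gamma(\nu)$ for $t>0$, and $g_\nu(t)=0$ otherwise. For an integer $N\ge1$, $g_N$ is the density of the time needed to cross $N$ edges. Also, $g_N(t)$ is the probability of advancing exactly $N-1$ edges along a path in time $t$.

An *extended star* consists of a hub and $m\ge3$ infinite arms. We assume that $S$ contains the hub and $k_i\ge0$ further nodes on arm $i$. Nodes on an arm are numbered by their distance from the hub.

### 2.2 The Likelihood and the Types Center

Let $K=\sum_i k_i$. The hub has likelihood $K!/(m^K k_1!\cdots k_m!)$. Conditioning on the number $s$ of steps taken to reach the hub gives the likelihood of node $j\ge1$ on arm $i$ [7, Eq. (3)]:
$$\sum_{s=j}^{k_i}\binom{s-1}{j-1}2^{-s}\,\frac{(K-s)!}{m^{K-s}\,k_1!\cdots k_m!}\,\frac{k_i!}{(k_i-s)!}. \tag{2}$$

For a fixed pattern and fixed $j$, this is strictly larger on a longer arm. Hence every ML source is the hub or lies on a longest arm. Let arm 1 be longest, and put
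$$k=k_1,\qquad M=K-k,\qquad q=m-1.$$
The types center of [6], [7] is the point of arm 1 at distance
$$\hat l=\tfrac12\,(k-M/q)\in[0,k/2]$$
from the hub.

Write $P_j$ for the likelihood of node $j$ on arm 1, with $P_j=0$ for $j>k$. Let $w=z/(2-z)$. For $j\ge 1$ we have $w^j=\sum_s\binom{s-1}{j-1}2^{-s}z^s$. Thus (2) and the hub formula give
$$P_j\ \propto\ [z^k]\;w^j(m-z)^{-M-1}\qquad(j\ge0), \tag{3}$$
with a constant independent of $j$.

### 2.3 Sharp Error Analysis for the Types Center

**Theorem 1.** *Let $m\ge3$, and let $l^*$ be the distance from the hub to any ML source.*

*a) For every $(k_1,\dots,k_m)$,*
$$-\frac{m-2}{2(m-1)}\ \le\ l^*-\hat l\ \le\ \frac{m-2}{m-1}. \tag{4}$$

*b) For fixed $m$, as $k\to\infty$ and uniformly in the other arm lengths,*
$$|l^*-\hat l-\theta|\le\tfrac12+o(1),\qquad\text{where }\ \theta=\frac{(m-2)\hat l}{mk-2\hat l}.$$

*c) For every $m$, each endpoint of (4) is attained by arbitrarily large infections.*

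Thus $l^*$ is always $\lfloor\hat l\rfloor$ or $\lceil\hat l\rceil$, and it equals $\hat l$ when $\hat l$ is an integer. This explains every entry of [7, Table 1]. For $m=3$, (4) gives the exact formula $l^*=\lfloor\hat l+\frac12\rfloor$.

*Proof of Theorem 1.* The case $k=0$ is trivial, so let $k\ge1$. Set
$$c=\hat l+\tfrac12,\qquad \delta_j=P_j-P_{j-1},\qquad \alpha_j=m(k-j+1),\qquad \beta_j=(m-2)j.$$

**Lemma 1.** *For $1\le j\le k$,*
$$\alpha_j\delta_j+\beta_j\delta_{j+1}=4q(c-j)P_j. \tag{5}$$

*Proof of Lemma 1.* The derivative of $z^{-k-1}w^j(m-z)^{-M}$ is
$$z^{-k-1}w^j(m-z)^{-M-1}\Big[-(k-j+1)\frac{m-z}{z}+j\,\frac{m-z}{2-z}+M\Big].$$
Being a derivative, it has zero residue at $z=0$. We have $2(m-z)/z=m/w+m-2$ and $2(m-z)/(2-z)=m+(m-2)w$. By (3),
$$(k-j+1)\big[mP_{j-1}+(m-2)P_j\big]=j\big[mP_j+(m-2)P_{j+1}\big]+2MP_j.$$
Substituting $P_{j-1}=P_j-\delta_j$ and $P_{j+1}=P_j+\delta_{j+1}$ gives (5). □

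We will also use the fact that $2q(l^*-\hat l)$ is an integer.

**Claim 1.** $l^*-\hat l\le(q-1)/q$.

*Proof of Claim 1.* In (1), condition on the time $s$ for which the hub has been infected. For $1\le j\le k$,
$$P_j=m\iint_{0<s<t}g_j(t-s)\,g_{k-j+1}(t)\prod_{i\ge2}g_{k_i+1}(s)\,ds\,dt.$$
Hence $(j-1)!(k-j)!P_j$ is the integral of $(1-s/t)^{j-1}$ against a positive measure that does not depend on $j$. The successive ratios
$$\eta_j=\frac{j}{k-j}\,\frac{P_{j+1}}{P_j}\qquad(1\le j<k)$$
are therefore less than one. By the Cauchy–Schwarz inequality they are nondecreasing.

Put $j=l^*$. The claim is clear for $j=0$. For $j\ge1$ we show that
$$-\delta_{j+1}<2P_j/j. \tag{6}$$
This is immediate for $j=1$. If $j\ge2$, then $P_j\ge P_{j-1}$ gives $\frac{j-1}{k-j+1}\le\eta_{j-1}<1$. So $2j<k+2$, and in particular $j<k$. Since $\eta_j\ge\eta_{j-1}$,
$$1-\frac{P_{j+1}}{P_j}\le1-\frac{(k-j)(j-1)}{j(k-j+1)}=\frac{k}{j(k-j+1)}<\frac2j,$$
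which proves (6).

Combining (5), (6) and $\delta_j\ge0$ gives $4q(j-c)<2(q-1)$. Equivalently, $2q(j-\hat l)<2q-1$. The left side is an integer, so it is at most $2q-2$. □

**Claim 2.** $l^*-\hat l\ge-(q-1)/(2q)$.

*Proof of Claim 2.* Put $j=l^*$. By integrality, it suffices to prove $j>c-1$. Suppose instead that $j+1\le c$. Then $k\ge2j+1$, so $\alpha_{j+1}>\beta_{j+1}>0$. Equation (5) at $j+1$ can be written as
$$\beta_{j+1}(P_{j+2}-P_j)=4q(c-j-1)P_{j+1}+(\alpha_{j+1}-\beta_{j+1})(P_j-P_{j+1}).$$
The left side is nonpositive, and both terms on the right are nonnegative. Hence $c=j+1$ and $P_{j+2}=P_j$. Then $j+2=\hat l+\frac32$ is also an ML source, contradicting Claim 1. □

Claims 1 and 2 prove part a).

For part b), rescale so that $P_{l^*}=1$. Define
$$y_j=\frac{\alpha_j\delta_j}{4q},\qquad \rho_j=\frac{(m-2)j}{m(k-j)},\qquad \rho=\frac{(m-2)\hat l}{m(k-\hat l)}\le\frac{m-2}{m}.$$
Then $\theta=\rho/(1+\rho)$, and (5) becomes $y_j=(c-j)P_j-\rho_jy_{j+1}$.

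Let $J=\lfloor k^{1/4}\rfloor$. For $\max(1,l^*)\le j\le l^*+2J$, part a) gives $c-j=O(J)$ and $\rho_j=\rho+O(J/k)$. In this range $y_j=O(k)$, and $\rho_j\le1-1/m$ for large $k$. Iterating $J$ times, for $\max(1,l^*)\le j\le l^*+J$ we get
$$y_j=\sum_{i=0}^{J-1}(-1)^i\rho_j\cdots\rho_{j+i-1}\,(c-j-i)P_{j+i}+o(1). \tag{7}$$

It follows that $y_j=O(J)$ and $\delta_j=O(J/k)$. Therefore $P_j=1-O(J^2/k)$ for $l^*\le j\le l^*+J$. Substituting this in (7), for $j\in\{l^*,l^*+1\}$ with $j\ge1$,
$$y_j=\sum_{i\ge0}(-\rho)^i(c-j-i)+o(1)=\frac{c+\theta-j}{1+\rho}+o(1).$$
Now $y_{l^*+1}\le0$ gives $l^*\ge c+\theta-1-o(1)$. If $l^*\ge1$, then $y_{l^*}\ge0$ gives $l^*\le c+\theta+o(1)$, and this is trivial if $l^*=0$. Part b) follows.

For part c), first take $(k,k,k-1,\dots,k-1)$. Here $\hat l=\frac{q-1}{2q}<\frac12$ and $\theta\to0$, so part b) forces $l^*=0$ for large $k$. This attains the lower endpoint.

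Next take $(k,2,\dots,2,0)$ with $k$ even. Here $\hat l=\frac k2-\frac{q-1}{q}$ and $\theta\to\frac{q-1}{2q}$, so $l^*=k/2$ for large $k$. This attains the upper endpoint. □

## 3 Extension of the Types Center to Leafless Trees

### 3.1 The Types Center of a Thread

Let $\bar S$ be the tree formed by $S$ and its $B$ uninfected neighbors, which we call *tips*. A *hub* is an infected node of degree at least three. We assume throughout that there is at least one.

A *thread* is a maximal path of $\bar S$ whose interior nodes have degree two. It is a *link* if both ends are hubs, and an *arm* otherwise. Let $N_f$ be the number of edges of thread $f$, and let $\mathbf N=(N_f)$. Define:

- $D$, the largest number of hubs on a path;
- $H$, the diameter of $\bar S$;
- $N_{\min}$, the length of the shortest link ($\infty$ if there is none).

Consider a rooted tree made of threads, each oriented away from the root. If the root is inside a thread, we split that thread in two. A *schedule* assigns an age $t_u$ to the root and to each hub, and age $0$ to each tip, so that $\tau_f=t_u-t_w>0$ for each thread $f$ from $u$ to $w$. Its *cost* is
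$$\sum_f\Lambda(N_f,\tau_f),\qquad \Lambda(k,\tau)=\tau-k+k\ln(k/\tau).$$

The function $\Lambda\ge0$ is the Poisson large deviation exponent, which here plays the role of the divergence in the method of types. The cost is strictly convex in the ages and diverges as any $\tau_f$ tends to $0$ or $\infty$. There is thus a unique cheapest schedule.

Fix a thread $\pi$ of length $N$ from a hub $L$ to a hub or tip $R$. Number its nodes $0,\dots,N$ from $L$. Deleting its edges and interior nodes leaves two *sides*, rooted at $L$ and $R$. Let $A_L$ and $A_R$ be the root ages in their cheapest schedules, with $A_R=0$ if $R$ is a tip.

The *types center of $\pi$*, written $\hat x_\pi$, is the point of $[0,N]$ nearest to
$$\xi=\tfrac12\,(N+A_R-A_L). \tag{8}$$
When $0<\xi<N$, a source at $\xi$ lets both sides follow their cheapest schedules while $\pi$ is crossed at zero cost. Computing $\xi$ requires convex minimization with one variable per hub. On arm 1 of a star, $N=k+1$, $A_L=M/q+1$ and $A_R=0$, so $\hat x_\pi=\hat l$.

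We also need an integral form of the likelihood. For a rooted tree as above and positive numbers $\boldsymbol\nu=(\nu_f)$, put
$$G_{\boldsymbol\nu}(t)=\prod_f g_{\nu_f}(\tau_f),\qquad Z(\boldsymbol\nu)=\int G_{\boldsymbol\nu}(t)\,dt,$$
where the integral is over schedules. Rooting $\bar S$ at $v\in S$ and conditioning in (1) on the infection times of the hubs gives
$$P(v)=B\,Z(\mathbf N). \tag{9}$$

Merge all tips into one vertex, so that the threads form a connected multigraph without loops. For any spanning tree $\mathcal T$ of it, $(\tau_f)_{f\in\mathcal T}$ are linear coordinates with Jacobian $\pm1$. Hence
$$Z(\boldsymbol\nu)=\mathbb E\prod_{f\notin\mathcal T}g_{\nu_f}(\tau_f). \tag{10}$$
Here the $\tau_f$ with $f\in\mathcal T$ are independent with densities $g_{\nu_f}$, and each other $\tau_f$ is a signed sum of them.

Any given thread can be included in $\mathcal T$, and $g_\nu\le1$ for $\nu\ge1$. So $Z(\boldsymbol\nu)\le1$ whenever at most one $\nu_f$ is below one.

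### 3.2 Error Analysis on a Thread

**Theorem 2.** *For every infection containing a hub and every thread $\pi$, each maximizer $j^*$ of $P$ among the infected nodes of $\pi$ satisfies*
$$|j^*-\hat x_\pi|\ \le\ D+1+\sqrt{2(D-1)H/N_{\min}}. \tag{11}$$
*In particular, (11) holds for each ML source and each thread containing it.*

*Proof of Theorem 2.* Put $\Delta=2D+2\sqrt{2(D-1)H/N_{\min}}$, so that the right side of (11) is $1+\Delta/2$.

Give a side arbitrary positive real lengths $\mathbf k=(k_f)$. In a schedule, the *speed* of $f$ is $\sigma_f=k_f/\tau_f$. Let $q_u\ge2$ be the number of threads leaving hub $u$. Call the schedule *balanced with input $\sigma>0$* if, at every hub $u$,
$$\sum_{f\text{ leaving }u}\sigma_f=\sigma_{\rm in}(u)+q_u-1. \tag{12}$$
Here $\sigma_{\rm in}(u)$ is the speed of the thread entering $u$, or $\sigma$ if $u$ is the root. Since $\partial_\tau\Lambda=1-k/\tau$, the cheapest schedule is balanced with input $1$.

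**Lemma 2.** *There is a unique balanced schedule for each $(\sigma,\mathbf k)$. Its root age $a(\sigma;\mathbf k)$ is smooth and has the following properties.*

*a) It is nonincreasing in $\sigma$ and nondecreasing in each $k_f$. Moreover, $\sigma a(\sigma;\mathbf k)$ is nondecreasing in $\sigma$.*

*b) If $k_f>N_f-1$ for all $f$, then $a(1;\mathbf k)\ge a(1;\mathbf N)-\Delta$.*

*Proof of Lemma 2.* Let $a_u$ denote this function for the subtree rooted at $u$, with $a_u\equiv0$ at a tip. Consider a hub $u$ with input $\sigma$, and write $w_f$ for the far end of a thread $f$ leaving $u$. Assume inductively that each $a_{w_f}$ is smooth, is nonincreasing in its input, and tends to zero as the input tends to infinity.

The age $t$ of $u$ must satisfy
$$t=k_f/\sigma_f+a_{w_f}(\sigma_f)\qquad\text{for each }f\text{ leaving }u. \tag{13}$$
As a function of $\sigma_f$, the right side is a decreasing bijection of $(0,\infty)$. Write its derivative as $-1/c_f$, so that $0<c_f\le\sigma_f^2/k_f$. Equations (12) and (13) then determine $t=a_u(\sigma)$ uniquely and smoothly, and $t\to0$ as $\sigma\to\infty$. With $C=\sum_fc_f$, we have $\partial_\sigma a_u=-1/C<0$. This completes the induction.

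Put $p_f=c_f/C$ and $y_u=\partial_\sigma(\sigma a_u)=t-\sigma/C$. Quantities at $w_f$ are evaluated at input $\sigma_f$. By (13), $y_{w_f}=t-\sigma_f/c_f$. Averaging with weights $p_f$ and using (12),
$$y_u=\frac{q_u-1}{C}+\sum_fp_f\,y_{w_f}. \tag{14}$$
By induction from the tips, $0<(q_u-1)/C\le y_u\le t$.

Let a dot denote differentiation in the lengths at fixed input. Differentiating (13) gives $\dot t=\dot k_f/\sigma_f+\dot a_{w_f}-\dot\sigma_f/c_f$, while (12) gives $\sum_f\dot\sigma_f=0$. Therefore
$$\dot a_u=\sum_fp_f\big(\dot k_f/\sigma_f+\dot a_{w_f}\big). \tag{15}$$
This proves monotonicity in the lengths and completes part a).

For part b), take $\dot k_f=1$ for all $f$, and let $k_{\min}$ be a positive lower bound on the link lengths. We claim that if every downward path from $u$ contains at most $d$ hubs, then
$$\dot a_u\le2d+\sqrt{2(d-1)\,y_u/k_{\min}}. \tag{16}$$

For an arm, $c_f=\sigma_f/t$, so
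$$\sum_{\rm arms}\frac{p_f}{\sigma_f}\le\frac{q_u}{tC}\le\frac{q_u}{q_u-1}\le2.$$
This settles $d=1$. For a link, $1/\sigma_f\le(c_fk_{\min})^{-1/2}$, so
$$\sum_{\rm links}\frac{p_f}{\sigma_f}\le\frac{\sum_f\sqrt{c_f}}{C\sqrt{k_{\min}}}\le\sqrt{\frac{q_u}{Ck_{\min}}}\le\sqrt{\frac{2(q_u-1)}{Ck_{\min}}}.$$
For $d\ge2$, induction and Jensen's inequality give
$$\sum_fp_f\dot a_{w_f}\le2(d-1)+\sqrt{\frac{2(d-2)}{k_{\min}}\sum_fp_fy_{w_f}}.$$
Add these three bounds. Using $\sqrt X+\sqrt{(d-2)Y}\le\sqrt{(d-1)(X+Y)}$ and (14) yields (16).

Finally, take input $1$ at the root and lengths $k_f=N_f-1+s$, where $0<s\le1$. By (12), a hub with input at least one has an outgoing thread of speed at least one. Following such threads to a tip shows that the root age is at most $H$. Also, every link has length at least $sN_{\min}$. Hence
$$\frac{da}{ds}\le2D+\sqrt{\frac{2(D-1)H}{sN_{\min}}}.$$
The right side integrates to $\Delta$ over $(0,1]$. Monotonicity in the lengths now gives part b). □

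The next lemma connects balanced schedules to the exact likelihood. Let $\mathbf 1_f$ denote the unit vector of thread $f$.

**Lemma 3.** *Suppose that every $\nu_f>1$. Let $\mathbb E_{\boldsymbol\nu}$ denote expectation under the density $G_{\boldsymbol\nu}/Z(\boldsymbol\nu)$, and put $\sigma_f=Z(\boldsymbol\nu-\mathbf 1_f)/Z(\boldsymbol\nu)$. These numbers satisfy (12) at every hub other than the root, and $\sum(\sigma_f-1)=0$ over the threads leaving the root. Moreover,*
$$\nu_f-1\ \le\ \sigma_f\,\mathbb E_{\boldsymbol\nu}\tau_f\ \le\ \nu_f. \tag{17}$$

*Proof of Lemma 3.* For $\nu>1$, the function $g_\nu$ is absolutely continuous on $\mathbb R$, with $g_\nu'=g_{\nu-1}-g_\nu$. Expand the identity $\int\partial_{t_u}G_{\boldsymbol\nu}\,dt=0$. All terms are integrable by (10). After division by $Z(\boldsymbol\nu)$, each thread leaving $u$ contributes $\sigma_f-1$, and the entering thread contributes $-(\sigma_f-1)$. This proves the balance equations.

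Next, $\sigma_f=(\nu_f-1)\,\mathbb E_{\boldsymbol\nu}[1/\tau_f]$, so Jensen's inequality gives the lower bound in (17).

Prékopa's theorem [10] states that marginals of log-concave functions are log-concave. Applied to the product of the factors of $G_{\boldsymbol\nu}$ other than that of $f$, it shows that the density $\psi$ of $\tau_f$ is $x^{\nu_f-1}$ times a log-concave function. The upper bound is then a moment inequality of the type in [11], and we include the standard crossing proof.

Let $\gamma$ be the gamma density with shape $\nu_f$ and the same mean as $\psi$. Since $\psi/\gamma$ is log-concave, $\{\psi>\gamma\}$ is an interval. Unless $\psi=\gamma$ almost everywhere, equality of masses and means forces its endpoints to satisfy $0<x_1<x_2<\infty$. Let $\lambda(x)$ be the affine function agreeing with $1/x$ at these points. By convexity, $(1/x-\lambda(x))(\psi(x)-\gamma(x))\le0$ for all $x>0$. Integrating, we obtain in either case
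$$\mathbb E_{\boldsymbol\nu}[1/\tau_f]\le\int\frac{\gamma(x)}{x}\,dx=\frac{\nu_f}{(\nu_f-1)\,\mathbb E_{\boldsymbol\nu}\tau_f}.$$
This is the upper bound in (17). □

Now write $P_j$ for the likelihood of node $j$ of $\pi$.

**Claim 3.** *If nodes $j-1$ and $j$ are infected and $P_j\ge P_{j-1}$, then $j\le\xi+1+\Delta/2$. If nodes $j$ and $j+1$ are infected and $P_j\ge P_{j+1}$, then $j\ge\xi-1-\Delta/2$.*

*Proof of Claim 3.* We prove the first statement, allowing either end of $\pi$ to be a tip. The second follows by reversing $\pi$.

Insert a new node $o$ between $j-1$ and $j$, and root the tree there. The threads $f_L$ and $f_R$ leaving $o$ have lengths $j$ and $N-j+1$. Apply Lemma 3 with $\nu_f=N_f+\varepsilon$ for every thread of this tree, where $\varepsilon>0$. Write $\sigma_L,\sigma_R$ for the values of $\sigma_f$ at $f_L,f_R$. Then $\sigma_L+\sigma_R=2$.

As $\varepsilon\downarrow0$,
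$$B\,Z(\boldsymbol\nu-\mathbf 1_{f_L})\to P_{j-1},\qquad B\,Z(\boldsymbol\nu-\mathbf 1_{f_R})\to P_j. \tag{18}$$
For the first limit, use (10) with $f_L\in\mathcal T$. The independent gamma variables converge in law. If $j=1$, the variable for $f_L$ tends to zero, which merges $o$ with the hub $L$. In that case no other thread joins $o$ to $L$.

So in all cases each $\tau_f$ with $f\notin\mathcal T$ has an absolutely continuous limit law. The factors in (10) are bounded by one and converge locally uniformly away from zero. The expectation therefore converges, and (9) identifies its limit. The second limit is proved in the same way.

By (18), $\sigma_R/\sigma_L\to P_j/P_{j-1}\ge1$. Hence both $\max(1,\sigma_L)$ and $\min(1,\sigma_R)$ tend to one.

Set $k_f=\sigma_f\,\mathbb E_{\boldsymbol\nu}\tau_f$. By (17), $N_f-1+\varepsilon\le k_f\le N_f+\varepsilon$. With these lengths, the mean ages form balanced schedules on the two sides, with inputs $\sigma_L$ and $\sigma_R$. Computing the mean age of $o$ from each side,
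$$\frac{k_{f_L}}{\sigma_L}+a_L(\sigma_L;\mathbf k)=\frac{k_{f_R}}{\sigma_R}+a_R(\sigma_R;\mathbf k).$$
Lemma 2a) implies
$$\frac{k_{f_L}+a_L(1;\mathbf k)}{\max(1,\sigma_L)}\le\frac{k_{f_R}+a_R(1;\mathbf k)}{\min(1,\sigma_R)}.$$
By Lemma 2b), the left numerator is at least $j-1+A_L-\Delta$. By monotonicity and continuity, the right numerator is at most $N-j+1+A_R+o(1)$. Letting $\varepsilon\downarrow0$ gives $2j\le2\xi+2+\Delta$. □

If $j^*>\hat x_\pi$, then $j^*\ge1$ and $\hat x_\pi\ge\xi$, so the first part of Claim 3 gives (11). If $j^*<\hat x_\pi-1$, then node $j^*+1$ is infected and $\hat x_\pi\le\xi$, so the second part applies. In the remaining case the distance is at most one. □

### 3.3 Selecting the Thread

Give the threads positive real lengths $\mathbf k$. For a point $x$ other than a tip, let $I(x;\mathbf k)$ be the least cost of a schedule for the whole tree rooted at $x$. Define the *exponent* $I_\pi(\mathbf k)$ as the infimum of $I(x;\mathbf k)$ over interior points of $\pi$.

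**Corollary 1.** *Consider infections indexed by $n$ whose trees $\bar S$ differ only in their thread lengths, with $N_f/n\to\kappa_f\in(0,\infty)$ for every $f$. For all large $n$, every ML source lies on a thread $\pi$ minimizing $I_\pi(\boldsymbol\kappa)$. Its distance from $\hat x_\pi$ is bounded independently of $n$.*

*Proof of Corollary 1.* The distance bound follows from Theorem 2, since $D$ is fixed and $H/N_{\min}$ is bounded. To identify the thread, we first show that, uniformly in $v\in S$,
$$\ln P(v)=-I(v;\mathbf N)+O(\ln n). \tag{19}$$

Root the tree at $v$. Let $G=G_{\mathbf N}$, $W=\sum_fN_f$ and $|t|=\sum_f\tau_f$. For schedules $s,t$ and $\lambda\ge1$,
$$G(t+s)\ge G(t)e^{-|s|},\qquad G(\lambda t)\le\lambda^WG(t)e^{-(\lambda-1)|t|}.$$
Integrate the first inequality over $s$. Integrate the second over $t$, with $\lambda=1+1/W$. The dimension is bounded, and $\int e^{-|s|}ds$ takes only finitely many values in $(0,1]$. Hence $\ln Z(\mathbf N)=\ln\sup G+O(\ln n)$.

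By Stirling's formula,
$$\ln G(t)=-\sum_f\Lambda(N_f,\tau_f)-\sum_f\ln\tau_f+O(\ln n).$$
Adding a fixed schedule to $t$ makes every $\tau_f\ge1$ and lowers $G$ by at most a constant factor. Thus $\ln\sup G\le-I+O(\ln n)$. The cheapest schedule cannot be improved by rescaling, so it has $|t|=W$. Evaluating $G$ there gives the reverse bound, and (19) follows.

The function $\Lambda$ is jointly convex and homogeneous of degree one. Therefore $I(x;\mathbf k)$, for $x$ interior to $\pi$, and $I_\pi(\mathbf k)$ are convex and homogeneous, and hence continuous on their open domains.

A hub $u$ at an end of $\pi$ also satisfies $I(u;\mathbf k)\ge I_\pi(\mathbf k)$. To see this, take its cheapest schedule, move the root a distance $x$ into $\pi$, give the new root age $t_u+x$, and let $x\downarrow0$.

These facts and (19) give $\frac1n\ln\max_{v\in\pi\cap S}P(v)\to-I_\pi(\boldsymbol\kappa)$. Since there are finitely many threads, the result follows. □

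### 3.4 Comparison with Relative-leaf Counting and Tightness of the Bound

Relative-leaf counting assigns length zero to a tip. It assigns to an infected node one plus the mean length of its children. It stops at a root where the largest length among the neighbors exceeds the mean of the others by at most one [7, Eq. (31) and Theorem 2]. This averaging agrees with (12) on stars, but can fail with two hubs.

**Proposition 1.** *Let two hubs $L$ and $U$ of degree three be joined by a link of length $n$. Give $U$ two arms of length $3n$, and give $L$ arms of lengths $9n$ and $20n$. Every ML source is within $O(1)$ of the types center of the longest arm, and at least $n/4-O(1)$ from every output of relative-leaf counting.*

*Proof of Proposition 1.* Let $\pi$ be the longest arm. On its side at $L$, the ages $t_L=6n$ and $t_U=4n$ give speeds $\frac32,\frac12$ out of $L$ and $\frac34,\frac34$ out of $U$. These satisfy (12) with input $1$. Hence $\hat x_\pi=7n$ and, with lengths divided by $n$,
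$$I_\pi\le\Lambda(9,6)+\Lambda(1,2)+2\Lambda(3,4)<1.3.$$

Consider instead a source of age $t$ inside another thread. If $t\le12$, crossing $\pi$ costs at least $\Lambda(20,12)>2$. If $t\ge12$, note that the source lies on a tip-to-tip path of length $13$, crossed in total time $2t$. By subadditivity of $\Lambda$, this costs at least $\Lambda(13,24)>3$. Corollary 1 therefore places every ML source on $\pi$, at $7n+O(1)$.

At node $j\ge1$ of $\pi$, the two lengths used by relative-leaf counting are $20n-1-j$ and $j+6.5n-1$. It can stop there only if $|j-6.75n|\le\frac12$. Every other possible output is at least $7n-O(1)$ from the ML source. □

The square root in Theorem 2 cannot be replaced by a logarithm. When $N_{\min}=1$, the order $\sqrt{DH}$ is attained.

**Proposition 2.** *For every sufficiently large $d$ and all $n\ge n_0(d)$, there is an infection with degrees at most $12$, $N_{\min}=1$, $D=2d-1$ and $H\le22n$, and a thread $\pi$ on which every maximizer of $P$ is at least $\sqrt{dn}/10$ from $\hat x_\pi$.*

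*Proof of Proposition 2.* Let the hubs form a complete $10$-ary tree with $d$ levels and links of length one. Give the root $L$ an arm of length $11n$ and an arm $\pi$ of length $2n$. Give each of the other $h=(10^d-10)/9$ hubs an arm of length $10n$. Give each hub in the last level ten more arms of length one.

We first bound the types center. By uniqueness, the cheapest schedule on the side at $L$ has a common age $t_i$ at level $i$. With $\sigma_i=1/(t_i-t_{i+1})$, (12) reads
$$10\sigma_1+\frac{11n}{t_1}=11,\qquad 10\sigma_i+\frac{10n}{t_i}=\sigma_{i-1}+10\quad(1<i<d),\qquad \frac{10n+10}{t_d}=\sigma_{d-1}+10.$$
Thus $z=t_1-n$ is positive, and $1-n/t_i\le z/n$ for all $i$. Induction gives $\sigma_i\le10z/(9n)$, and the last equation gives $t_d\ge n-z/9$. Consequently
$$\frac{10z}{9}\ge t_1-t_d\ge(d-1)\frac{9n}{10z}.$$
So $z\ge0.9\sqrt{(d-1)n}$, and for large $n$,
$$\hat x_\pi\le\tfrac12\big(n-0.9\sqrt{(d-1)n}\big). \tag{20}$$

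Next we locate the maximizers of $P$ on $\pi$. In (9), each hub other than $L$ contributes the same factor $t^{10n-1}e^{-10t}$, subject to ages decreasing along links. Let $F$ be the corresponding gamma distribution function. By exchangeability, integrating out these ages leaves a weight proportional to $t^{11n-1}e^{-11t}F(t)^h$ for the age of $L$.

Let $X$ have this normalized density, and let $\Gamma_j,\Gamma'_{2n-j}$ be independent unit-rate gamma variables of the indicated shapes, independent of $X$, with $\Gamma_0=0$. Then $P_j$ is proportional to the density at zero of $X+\Gamma_j-\Gamma'_{2n-j}$.

Fix $d$ and let $n\to\infty$. Then $(X-n)/\sqrt n$ converges in law to a variable $Y$ with density proportional to $e^{-11y^2/2}\Phi(\sqrt{10}\,y)^h$, where $\Phi$ is the standard normal distribution function. The standardized variable $\Gamma_j-\Gamma'_{2n-j}$ satisfies the local limit theorem uniformly in $j$. This follows by Fourier inversion, since its characteristic function converges uniformly in $j$ and has modulus $(1+s^2/(2n))^{-n}$.

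Write $j=(n-y\sqrt n)/2$. After normalization, $P_j$ therefore converges uniformly to the density at $y$ of $Y+V$, where $V$ is an independent centered Gaussian of variance two.

Put $y_h=\sqrt{(\ln h)/5}\le0.68\sqrt d$. The density of $Y$ is log-concave, with logarithmic derivative
$$-11y+\sqrt{5/\pi}\;h\,e^{-5y^2}/\Phi(\sqrt{10}\,y).$$
For each $\varepsilon>0$, as $d\to\infty$ this tends to $+\infty$ at $y_h-\varepsilon$ and to $-\infty$ at $y_h+\varepsilon$. Hence $Y-y_h\to0$ in probability, and the density of $Y+V-y_h$ converges uniformly to that of $V$.

For large $d$ and then large $n$, every maximizer thus has $y\le0.68\sqrt d+1$. Together with (20),
$$j^*-\hat x_\pi\ge\tfrac12\big(0.9\sqrt{d-1}-0.68\sqrt d-1\big)\sqrt n\ge\sqrt{dn}/10.\qquad\square$$

## 4 Conclusion

On an extended star whose hub is infected, the ML source is always a rounding of the types center, and (4) gives the exact extremes of the error. On a leafless tree, the balance equations (12) replace the averaging of arm lengths. They locate the most likely node of each thread within the finite-size bound (11).

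Our selection among threads is asymptotic. It assumes fixed positive proportions and does not break ties between equal exponents. We have shown the order of (11) to be attained only for $N_{\min}=1$, and its optimal dependence on larger $N_{\min}$ remains open.
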